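# Weak Correlations Force Linear Response: The Inverse Spectrum of a High-Dimensional Spiking Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** Partial coherence is widely used to infer connections between neurons. The formula linking it to synapses is exact for linear Hawkes processes, but neurons are refractory, inhibit one another and respond non-linearly. We prove that the formula survives in non-linear spiking networks whenever individual pairs of neurons are weakly dependent, even if each neuron's total input fluctuates at order one. The result is a non-asymptotic inequality, valid for every connectivity matrix of bounded operator norm. It needs no randomness of the weights, no weak coupling and no stationarity. Consequently, the inverse spectrum splits into a direct synaptic term and a common-target term, and its imaginary part retains only the former. We verify the weak dependence condition for general graphs with random signs, including reciprocal connections and learned low-rank structure, and for an explicit deterministic network.

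**Keywords:** Partial coherence; Linear response; Non-linear point process; Second-order Poincaré inequality; Synaptic connectivity.

## 1 Introduction

Let $\mathbf N=(N_1,\dots,N_p)$ be the spike trains of $p$ neurons, with spectral density matrix $\mathbf S(\omega)$ and inverse $\boldsymbol\Theta(\omega)$. The partial coherence of neurons $q$ and $r$ is $|\Theta_{qr}|^2/(\Theta_{qq}\Theta_{rr})$. Write $J_{qr}$ for the weight of the synapse from $r$ to $q$. For a linear Hawkes process with a common synaptic time course (Hawkes, 1971),

$$\boldsymbol\Theta(\omega)=\{I-K(\omega)J\}^H D^{-1}\{I-K(\omega)J\},\tag{1}$$

with $K$ and $D$ diagonal. This identity underlies the reading of partial coherence as connectivity (Dahlhaus et al., 1997). Pinkney et al. (2024) estimate $\boldsymbol\Theta(\omega)$ in high dimensions, test their estimators on linear Hawkes processes, and then apply them to real neurons. The last step raises a question that no estimation bound answers: what does the inverse spectrum measure when the neurons are not linear?

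The difficult regime is the one in which a neuron receives $d\gg1$ synapses of size $d^{-1/2}$ and of both signs. Its input then fluctuates at order one, so its response cannot be linearised by a Taylor expansion.

Formula (1) is nevertheless a standard approximation for spiking networks (Lindner et al., 2005; Trousdale et al., 2012). Shen and Hu (2025) conjectured that it is asymptotically exact for random rate networks. Clark (2026) derived this for independent, identically distributed weights by a cavity calculation, assuming ergodicity and an exchange of limits; he also describes a concurrent diagrammatic derivation by Wakhloo. Wakhloo and Mizera (2026) obtain large-network formulae of this type for spiking neurons and use them to infer connectivity. Rigorous mean-field theory in the same scaling, such as Ben Arous and Guionnet (1995) and Arnese and Hu (2026), describes the limiting law of individual units with random couplings.

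In connectivity inference, however, $J$ is a fixed and structured unknown. We show that its randomness can be dispensed with. Theorem 3.1 bounds the error of linear response by the *fourth* powers of the pairwise covariances and responses. The signal is carried by their *squares*. To our knowledge, this is the first bound of its kind that holds for every $J$ of bounded norm.

The proof has three ingredients.

1. We reveal a noisy copy of each neuron's output. This turns the spiking network exactly into a smooth rate network, given which the spike trains are independent. The device is a causal relative of the Gaussian decomposition of Bauerschmidt and Bodineau (2019).
2. We subtract from each input the mean echo of the neuron's own output, in the spirit of the adaptive TAP method of Opper and Winther (2001).
3. We control the remaining non-linearity by a second-order Poincaré argument, following Chatterjee (2009).

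## 2 Preliminaries

### 2.1 The Spiking Network

A trial occupies the interval $[0,L]$. Neuron $q$ receives the integrated current $X_q$, where $X_q(0)=0$ and

$$dX_q=x_q\,dt+dW_q,\qquad x_q=\sum_r J_{qr}s_r,\qquad s_r(t)=\int_{[0,t)}h(t-u)\,dN_r(u).$$

The $W_q$ are independent standard Brownian motions representing background input. The conditional intensity of $N_q$ is zero for a refractory period $\delta>0$ after each spike. At other times it is

$$\exp\psi_q\{t,v_q(t);N_q\},\qquad v_q(t)=\int_0^t\kappa_q(t,u;N_q)X_q(u)\,du.$$

We make two assumptions throughout.

**A1.** The kernel $h$ is Lipschitz and $h(0)=0$. The measurable functions $\kappa_q,\psi_q$ depend on $N_q$ only through its spikes before $t$. These functions, and the first four derivatives of $\psi_q$ in $v$, are bounded uniformly in $q$.

**A2.** $J_{qq}=0$, and $\|J\|\le R$ in operator norm, where $R\geq1$ is arbitrary.

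The neurons may all differ, may receive a time-varying stimulus, and may depend on their own history in any way compatible with A1. Integration by parts shows that the model includes current-based leaky integrate-and-fire neurons with reset and a bounded escape rate. It also includes generalised linear models with bounded log-rate.

Constants $C,c>0$ depend only on $L,\delta,R$ and the bounds in A1. They never depend on $p$.

### 2.2 Susceptibility and Pairwise Dependence

**Definition 2.1.** The *susceptibility* of neuron $q$ is the causal kernel $\chi_q$ for which $dN_q(t)-\{\int_0^t\chi_q(t,u)\,dX_q(u)\}dt$ is uncorrelated with $W_q$.

This is the regression of the spikes on the input, with the neuron's own noise as instrument. We show below that $\chi_q$ exists, is unique and is bounded. Put $K_q(t,t')=\int_{t'}^t\chi_q(t,u)h(u-t')\,du$ and $K=\operatorname{diag}(K_q)$. The *residual* is

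$$d\eta_q(t)=dN_q(t)-\Big\{\int_0^t\chi_q(t,u)x_q(u)\,du\Big\}dt,\qquad\text{so that}\qquad d\boldsymbol\eta=(I-KJ)\,d\mathbf N.$$

For $u<t$, let

$$G_{qr}(t,u)=\partial_u\operatorname{Cov}\Big\{X_q(t),\sum_kJ_{kr}W_k(u)\Big\},$$

and set $G=0$ otherwise. By Girsanov's theorem, this is the mean response of $X_q(t)$, through all pathways, to an impulse in the output of $r$ at time $u$.

**Definition 2.2.** For a $p\times p$ matrix put $\|M\|_*^4=p^{-1}\sum_{q\ne r}M_{qr}^4$. The *pairwise dependence* $\theta$ is the supremum over $t,u$ of $\|M\|_*$, where $M$ ranges over

$$G(t,u),\quad\operatorname{Cov}\{X(t),X(u)\},\quad\operatorname{Cov}\{X(t),s(u)\},\quad\operatorname{Cov}\{s(t),s(u)\}.$$

These matrices have operator norm at most $C$; see Section S2. Hence $\theta$ is small if a typical neuron has no single partner with which it is strongly correlated or by which it is strongly driven. If each row has $d$ off-diagonal entries of size $d^{-1/2}$, their squares sum to one, while $\theta^2$ is of order $d^{-1/2}$.

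## 3 Linear Response and the Inverse Spectrum

Our main result says that the residuals of different neurons are nearly uncorrelated. The residuals themselves are not small.

**Theorem 3.1.** *Under A1–A2, for $q\ne r$ the residuals $\eta_q,\eta_r$ have a cross-covariance density $\mu^\eta_{qr}$. For almost all $t,u$,*

$$\frac1p\sum_{q\ne r}\mu^\eta_{qr}(t,u)^2\le C\theta^2.$$

*Proof.* See Sections S1–S5 of the Supplementary Material. ∎

### 3.1 Error Bounds for the Inverse Spectrum

Let $\mathbf C$ be the covariance operator of $d\mathbf N$ on $L^2([0,L];\mathbb R^p)$. Let $D_q$ be that of $d\eta_q$, and $D=\operatorname{diag}(D_q)$. As trials need not be stationary, we invert first and transform afterwards, as in Basu and Subba Rao (2023). With $e_\omega(t)=L^{-1/2}e^{i\omega t}$ and $\omega\in(2\pi/L)\mathbb Z$, define

$$\Theta_{qr}(\omega)=2\pi\langle e_\omega,(\mathbf C^{-1})_{qr}e_\omega\rangle.$$

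This is the finite-trial counterpart of $\mathbf S(\omega)^{-1}$.

**Theorem 3.2.** *Under A1–A2, the spectra of $\mathbf C$ and $D$ lie in $[c,C]$, and*

$$\big\|\mathbf C-(I-KJ)^{-1}D(I-KJ)^{-*}\big\|_{HS}^2+\big\|\mathbf C^{-1}-(I-KJ)^*D^{-1}(I-KJ)\big\|_{HS}^2\le Cp\theta^2.$$

*Consequently, for $q\neq r$,*

$$\Theta_{qr}(\omega)=-a_q(\omega)J_{qr}-\overline{a_r(\omega)}J_{rq}+\sum_kb_k(\omega)J_{kq}J_{kr}+E_{qr}(\omega),\tag{2}$$

*where $a_q=2\pi\langle e_\omega,D_q^{-1}K_qe_\omega\rangle$, $b_k=2\pi\|D_k^{-1/2}K_ke_\omega\|^2$, and*

$$\frac1p\sum_\omega\sum_{q\ne r}|E_{qr}(\omega)|^2\le C\theta^2.$$

*Proof.* See Section S6. ∎

Up to $E$, chains and common inputs therefore create no partial coherence. Only synapses and common targets do. The biophysics of each neuron enters the off-diagonal entries through two numbers per frequency.

### 3.2 Estimation of Synaptic Graphs

The ridge estimator of Pinkney et al. (2024) extends to this setting. For each of $m\ge2$ independent trials, stack the coefficients $(2\pi L)^{-1/2}\int e^{-i\omega t}dN_q$ over all neurons and all $\omega=2\pi f/L$ with $|f|\le F$, where $F\ge1$. Let $\hat{\mathbf S}$ be the sample covariance of these vectors. For $\lambda>0$, let $\hat{\boldsymbol\Theta}(\omega)$ be the diagonal block of $(\hat{\mathbf S}+\lambda I)^{-1}$ at a retained frequency $\omega$.

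Write $P_F$ for the projection onto the retained frequencies and $e_{q,\omega}$ for $e_\omega$ placed in coordinate $q$. The truncation error

$$\tau_F^2=p^{-1}\sum_q\|(I-P_F)\mathbf C^{-1}e_{q,\omega}\|^2$$

tends to zero as $F\to\infty$ for each network.

The common-target term in (2) is real, so taking imaginary parts removes it. For linear systems, the use of phase to discard such edges appears in Talukdar et al. (2020).

**Proposition 3.3.** *Fix $\tau,d>0$, and join $q$ and $r$ when $|\operatorname{Im}\hat\Theta_{qr}(\omega)|>\tau d^{-1/2}$. Count as errors*

- *joined pairs with $J_{qr}=J_{rq}=0$, and*
- *unjoined pairs with $|J_{qr}\operatorname{Im}a_q-J_{rq}\operatorname{Im}a_r|>2\tau d^{-1/2}$.*

*Under A1–A2, the expected number of errors is at most*

$$\frac{C\,pd}{\tau^2}\Big(\theta^2+\tau_F^2+\lambda^2+\frac{pF^2}{\lambda^2m}\Big).$$

*Proof.* See Section S6. ∎

In a network with about $pd$ synapses of size $d^{-1/2}$, the errors are a vanishing fraction of the synapses when the bracket tends to zero. The procedure requires no knowledge of the neuron model.

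## 4 Networks with Weak Pairwise Dependence

Smallness of $\theta$ can be certified from the wiring alone. A *word of length $n$* is a product $\Delta_0J_1\Delta_1\cdots J_n\Delta_n$, where $J_i\in\{J,J^\top\}$ and the $\Delta_i$ are real diagonal matrices of norm at most one. Let $\iota_n(J)\le R^n$ be the largest value of $\|\cdot\|_*$ over these words.

**Proposition 4.1.** *Under A1–A2, $\theta\le\sum_{n\ge1}C^n\iota_n(J)/n!$. Thus $\theta\to0$, uniformly over neuron models, if $\iota_n(J)\to0$ for each $n$.*

**Proposition 4.2.** *Let $J=J^0+J^1$, both parts having zero diagonal. Suppose the pairs $(J^0_{qr},J^0_{rq})$, $q<r$, are independent and centred, with*

$$|J^0_{qr}|\le\varepsilon,\qquad\max_q\sum_r\mathbb E\{(J^0_{qr})^2+(J^0_{rq})^2\}\le g^2,$$

*where $g$ is fixed and $\varepsilon^2\log p\to0$. Let $J^1$ be any matrix, possibly depending on $J^0$, with $\|J^1\|=O(1)$ and $\|J^1\|_F^2=o(p)$. Then A2 holds for a fixed $R$ with probability tending to one, and $\theta\to0$ in probability.*

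*Proof.* Both propositions are proved in Section S7. ∎

For example, take any directed graph with in- and out-degrees at most $d\gg\log p$, whether spatial, modular or clustered. Give its edges weights of size $O(d^{-1/2})$ with random signs, which may agree on reciprocal edges. One may then add any learned component of bounded norm and rank $o(p)$, with its diagonal removed.

For a deterministic example, let $p$ be an odd prime, take identical neurons, and set $J_{qr}=gp^{-1/2}\left(\frac{q-r}{p}\right)$, using the Legendre symbol. Then $\|J\|=g$. The network is invariant under $q\mapsto aq+b$ for non-zero squares $a$. Off the diagonal, each row of each matrix in Definition 2.2 is therefore constant on two sets of size $(p-1)/2$. These rows have bounded Euclidean norm, so $\theta^4\le C/p$ for every $g$.

## 5 Discussion

The linear Hawkes interpretation of partial coherence does not rest on linear neurons or on random wiring. Weak pairwise dependence is sufficient. Some such condition is to be expected: two neurons with identical rows of $J$ receive the same current, and the non-linear parts of their responses have no reason to be uncorrelated.

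The results have limits. The bounds average over pairs, and the constants grow with $L$, so we do not treat $L\to\infty$ at fixed $p$. Formula (2) presumes that every neuron is recorded. Assumption A1 excludes hard thresholds. Assumption A2 excludes strongly balanced networks obeying Dale's law, whose norm grows like $\sqrt d$. Finally, we have not optimised the number of trials. Formula (2) suggests that a sparsity penalty is better placed on the imaginary part of the inverse spectrum than on its modulus.

---

# Supplementary Material

A *Volterra kernel* $Q(t,u)$ vanishes for $u>t$ and is identified with its integral operator. It is *bounded* if $\sup_{t,u}\|Q(t,u)\|\le C$. Its $n$th power is then bounded by $C^n/(n-1)!$, so $(I-Q)^{-1}-I$ is also a bounded Volterra kernel. We write $\mathcal Ie(t)=\int_0^te$.

The symbol $\nu$ denotes a deterministic measure on time arguments, of mass at most $C$, which does not depend on neuron indices. It may change between occurrences. Estimates are uniform in free time arguments and pass through $\nu$-integrals by Minkowski's inequality.

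A family of $C^3$ functionals $F_q$ on $C([0,L];\mathbb R^2)$ is *tame* if its Fréchet derivatives of orders $n=1,2,3$ have the form

$$\partial^nF_q(V)[y_1,\dots,y_n]=\int k_{q,n}(V;t_1,\dots,t_n)[y_1(t_1),\dots,y_n(t_n)]\,d\nu,\qquad|k_{q,n}|\le1.$$

It is *moderate* if instead $|k_{q,n}|\le\exp(C\|V^{(2)}\|_\infty)$, where $V^{(2)}$ is the second coordinate. A family indexed by time $u$ is *causal* if its measures are supported on $[0,u]^n$.

## S1 An Exact Smooth Representation

Put $\gamma=2R$. Take a standard Brownian motion $W'$ independent of the network, and define

$$B=\gamma^{-1}J^\top W+(I-\gamma^{-2}J^\top J)^{1/2}W',\qquad O=\gamma\mathcal Is+B.$$

Then $B$ is a standard Brownian motion. The covariance matrix of $(W,B)$ per unit time has off-diagonal block $J/\gamma$, so its spectrum lies in $[1/2,3/2]$.

**Lemma S1.**

(i) *Given $(X,O)$, the spike trains are independent. The conditional mean of $s_q(t)$ is a tame function of $(X_q,O_q)$. That of $dN_q(t)$ is $\pi_q(t)dt$, where $\pi_q(t)$ is a moderate function of $(X_q,O_q)$.*

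(ii) *The filter $\sigma_q(t)=\mathbb E\{s_q(t)\mid(X,O)|_{[0,t]}\}$ is a bounded, tame, causal function of $(X_q,O_q)$. Moreover,*

$$X=J\mathcal I\sigma+\hat W,\qquad O=\gamma\mathcal I\sigma+\hat B,\tag{S.1}$$

*where $\Xi=(\hat W,\hat B)$ has the law of $(W,B)$.*

(iii) *Let $Y$ be $X_q(t)$, $s_q(t)$ or $\int\phi\,dN_q$ with $\phi$ bounded. Regard $\hat Y=\mathbb E(Y\mid X,O)$ as a function of $\Xi$, and let $\nabla$ denote differentiation in $\Xi$. For $e\in L^2([0,L];\mathbb R^p)$,*

$$\operatorname{Cov}\Big(Y,\int e\cdot dW\Big)=\mathbb E\nabla_{(\mathcal Ie,0)}\hat Y.\tag{S.2}$$

*Proof.* The process $W^\perp=W-JB/\gamma$ is independent of $B$, and $X=JO/\gamma+W^\perp$.

Construct a reference law as follows. Let $O$ be a standard Brownian motion independent of $W^\perp$, define $X$ by the last identity, and run the neurons independently on their inputs $X_q$. Reweight by

$$\prod_q\exp\Big(\gamma\int_0^ts_q\,dO_q-\frac{\gamma^2}2\int_0^ts_q^2\Big).$$

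By Girsanov's theorem this gives $O$ the drift $\gamma s$, and changes neither $W^\perp$ nor the spike intensities. It therefore produces the network law up to time $t$.

The weight is a product, so the spike trains on $[0,t]$ are conditionally independent. Relative to a unit Poisson process restricted to configurations respecting the refractory period, $N_q$ has conditional density proportional to $e^{H}$. Here

$$H=\ell_q(N_q;X_q)+\gamma s_q(t)O_q(t)-\gamma\int_0^ts_q'O_q-\frac{\gamma^2}2\int_0^ts_q^2,$$

and $\ell_q$ is the single-neuron log-likelihood.

There are at most $1+L/\delta$ spikes. By A1, the derivatives of $H$ therefore have uniformly bounded kernels with respect to powers of the measure $\mathrm{Leb}|_{[0,t]}+\delta_t$. Derivatives of the conditional mean of a bounded variable are sums of its joint cumulants with derivatives of $H$. This proves tameness.

Take $t=L$ in $H$. By Mecke's formula, $\pi_q(u)$ is the ratio of the Poisson integrals of $e^{H(N+\delta_u)}$ and $e^{H(N)}$, where inadmissible configurations have weight zero. Since $|H|\le C(1+\|O_q\|_\infty)$, the family $\pi_q(u)$ is moderate.

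The process $\Xi$ defined by (S.1) is a continuous martingale in the filtration of $(X,O)$. It has the same quadratic covariation as $(W,B)$, so Lévy's theorem identifies its law. As $\sigma$ is Lipschitz and causal, (S.1) determines $(X,O)$ as a $C^3$ function of $\Xi$.

Finally, add the current $\epsilon e$ to $x$. This shifts $W^\perp$, leaves the conditional laws above unchanged, and replaces $\hat W$ by $\hat W+\epsilon\mathcal Ie$ in (S.1). The right side of (S.2) is thus the derivative of $\mathbb EY$ at $\epsilon=0$. So is the left side, by Girsanov's theorem. ∎

**Local changes of variable.** Let $\Omega_q$ be deterministic bounded Volterra kernels with values in $\mathbb R^2$. The equation $Z_q=V_q+\Omega_q\sigma_q(Z_q)$ has a unique solution $Z_q(V_q)$. Its derivatives are given by the chain rule and a Volterra series. Replacing every kernel in that series by its bound gives dominating measures independent of $q$ and $V_q$. Also $\|Z_q-V_q\|_\infty\le C$. Composition with $Z_q$ therefore preserves tameness, moderateness and causality.

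In particular, we may use $(X_q,\hat B_q)$ in place of $(X_q,O_q)$. By A1, the functionals $\sigma_q$ and $\pi_q$ are smooth in their first coordinate for the $L^1$ norm, and this property is preserved too. Their first derivatives in that coordinate thus have Lebesgue densities, and step functions are legitimate perturbations.

## S2 Derivative Bounds

We use coordinates $V_q=(\xi_q,\hat B_q)$ with $\xi=X-\bar\Omega\sigma$. Here $\bar\Omega$ is diagonal, deterministic, and equal to $\mathcal I$ times a bounded Volterra kernel. Initially $\bar\Omega=0$. Then

$$\xi=\hat W+\mathcal J\sigma(V),\qquad\mathcal J=J\mathcal I-\bar\Omega.$$

Let $A=\operatorname{diag}(\partial\sigma_q/\partial\xi_q)$ and $\mathcal G=(I-\mathcal JA)^{-1}\mathcal J$. Both are random bounded Volterra kernels. By Gronwall's inequality, $\nabla V$ maps the Cameron–Martin space into $H^1([0,L];\mathbb R^{2p})$ with norm at most $C$. Differentiating again gives $\nabla^2\hat B=0$ and

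$$\begin{aligned}\nabla^2\xi_q(t)&=\sum_m\int_0^t\mathcal G_{qm}(t,u')\,\partial^2\sigma_m(u')[\nabla V_m,\nabla V_m]\,du',\\ \nabla\mathcal G_{qr}(t,u)&=\sum_m\int_u^t\mathcal G_{qm}(t,u')\,\partial^2\sigma_m(u')[\mathcal G_{mr}(\cdot,u),\nabla V_m]\,du'.\end{aligned}\tag{S.3}$$

Scalar paths are placed in the first coordinate.

For tame $F$, the bound on $\nabla V$ gives

$$\begin{aligned}\Big\|\sum_mz_m\partial F_m[\nabla V_m]\Big\|&\le C|z|_2,\\ \Big\|\sum_mz_m\partial^2F_m[y_m,\nabla V_m]\Big\|&\le\int\Big(\sum_mz_m^2|y_m(t)|^2\Big)^{1/2}d\nu,\\ \Big\|\sum_mz_m\partial^2F_m[\nabla V_m,\nabla V_m]\Big\|_{S_4}&\le C|z|_4,\end{aligned}\tag{S.4}$$

where $S_4$ is the Schatten norm. For moderate $F$, replace $z_m$ on the right by $z_mM_m$. The envelope $M_m=\exp(C\|\hat B_m\|_\infty)$ has bounded moments of every order.

We use two standard Gaussian facts (Nourdin and Peccati, 2012). The first is the Poincaré inequality $\|Y-\mathbb EY\|_{L^k}\le C\|\nabla Y\|_{L^k}$ for $k=2,4$. The second is

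$$\operatorname{Cov}(Z,Y)=\mathbb E\langle U^Z,\nabla Y\rangle,\qquad U^Z=\int_0^1\mathbb E\big\{\nabla Z(\rho\Xi+\sqrt{1-\rho^2}\,\Xi')\mid\Xi\big\}d\rho,\tag{S.5}$$

where $\Xi'$ is an independent copy of $\Xi$.

By (S.4), every moderate family satisfies $\operatorname{Var}\sum_rz_rF_r\le C|z|_2^2$. By duality,

$$\sum_r\operatorname{Cov}(Y,F_r)^2\le C\operatorname{Var}Y.\tag{S.6}$$

Together with Lemma S1(i), this bounds the operator norms of the covariances in Definition 2.2. When $\bar\Omega=0$, (S.2) gives $G=\mathbb E\mathcal G$, which is bounded too.

## S3 Removing the Echo

For a random matrix put $[\![M]\!]^4=p^{-1}\sum_{q,r}\mathbb E|M_{qr}|^4$. Let $M^\circ$ be the part of $M$ with $q\ne r$, and $M^{[2]}$ its entrywise square. Schur's inequality gives $\|M^{[2]}\|\le\|M\|^2$.

**Lemma S2.** *One can choose $\bar\Omega$ so that, in the resulting coordinates, the kernel $\tilde{\mathcal G}$ and the fields $V$ satisfy*

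$$[\![\tilde{\mathcal G}(t,u)]\!]\le C\theta,\qquad[\![\operatorname{Cov}\{V(t),V(u)\}^\circ]\!]\le C\theta.$$

The first bound includes the diagonal.

*Proof.* In this proof $A$ and $\mathcal G$ refer to $\bar\Omega=0$.

*Step 1: off-diagonal responses.* Let $P,Q$ have bounded norm. Splitting each into its diagonal and off-diagonal parts gives

$$\|(P^{[2]}Q^{[2]})^\circ\|_F\le C\|(P^\circ)^{[2]}\|_F+C\|(Q^\circ)^{[2]}\|_F.$$

Apply the $L^4$ Poincaré inequality to $\mathcal G_{qr}(t,u)$, use (S.3)–(S.4), and sum over $q\ne r$. With $\varphi(a)=\sup_{t-u\le a}[\![\mathcal G(t,u)^\circ]\!]$, we obtain

$$[\![\mathcal G(t,u)^\circ]\!]\le\theta+C\int_u^t\{\varphi(t-u')+\varphi(u'-u)\}\,du'.$$

Gronwall's inequality yields $\varphi(L)\le C\theta$.

*Step 2: the diagonal.* Define

$$\Omega_q=\mathcal G_{qq}(I+A_q\mathcal G_{qq})^{-1}=(I+\mathcal G_{qq}A_q)^{-1}\mathcal G_{qq},\qquad\bar\Omega_q=\mathbb E\Omega_q.$$

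Since $J_{qq}=0$, we have $\mathcal G_{qq}=\mathcal I(JA\mathcal G)_{qq}=(\mathcal GAJ)_{qq}\mathcal I$. Thus $\mathcal I$ can be factored out of $\bar\Omega_q$ on either side, leaving a bounded Volterra kernel.

Using $\nabla\mathcal G=\mathcal G(\nabla A)\mathcal G$, the terms containing $\nabla A_q$ cancel, and

$$\nabla\Omega_q=(I+\mathcal G_{qq}A_q)^{-1}\Big\{\sum_{m\ne q}\mathcal G_{qm}(\nabla A_m)\mathcal G_{mq}\Big\}(I+A_q\mathcal G_{qq})^{-1}.$$

By (S.4), $\|\nabla\Omega_q(t,u)\|\le\int\max_{m\ne q}|\mathcal G_{qm}|\,d\nu$. Step 1 and Poincaré give $[\![\Omega-\bar\Omega]\!]\le C\theta$ at each pair of times.

In the new coordinates $\tilde A=A(I-\bar\Omega A)^{-1}$, and hence

$$\tilde{\mathcal G}=(I-\bar\Omega A)\{\mathcal G-(I+\mathcal GA)\bar\Omega\}.$$

Its off-diagonal part is $(I-\bar\Omega A)\mathcal G^\circ(I-A\bar\Omega)$. Its diagonal entries are $(I-\bar\Omega_qA_q)(I+\mathcal G_{qq}A_q)(\Omega_q-\bar\Omega_q)$. The first claim follows.

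*Step 3: covariances.* We have $\mathcal I\sigma=(O-\hat B)/\gamma$, and $\mathcal I$ factors out of $\bar\Omega$ on the right. It therefore suffices to bound the off-diagonal covariances among $X$, $O$ and $\hat B$.

Covariance with $\hat B_r(u)$ is the mean derivative in the direction that shifts $\hat B_r(t)$ by $t\wedge u$ and $\hat W(t)$ by $J_{\cdot r}(t\wedge u)/\gamma$. For $q\ne r$, both shifts act as bounded perturbations of the output of $r$. They change $X_q$ and $O_q$ by at most $\int|\mathcal G_{qr}|\,d\nu$ and leave $\hat B_q$ fixed. Step 1 controls these terms.

For the other terms, substitute $O=\gamma\mathcal Is+B$. Covariances among $X$ and $s$ are controlled by the definition of $\theta$, and distinct $B_q$ are independent. The covariance of $X_q$ or $s_q$ with $B_r$ equals its covariance with $\gamma^{-1}\sum_kJ_{kr}W_k$. By (S.2), this is again bounded by $\int\mathbb E|\mathcal G_{qr}|\,d\nu$. ∎

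## S4 Decorrelation of the Non-Linear Remainders

From now on we use the coordinates of Lemma S2. The *remainder* of a moderate family $F$ is

$$T_q=F_q(V_q)-\mathbb EF_q-(\mathbb E\partial F_q)[V_q-\mathbb EV_q].$$

It is moderate. Both $T_q$ and the kernel of $\partial T_q$ have mean zero.

**Lemma S3.** *For any two families of remainders $T,T'$,*

$$\text{(a)}\quad\sum_q\|\mathbb E\nabla T_q\|^2\le Cp\theta^2,\qquad\qquad\text{(b)}\quad\sum_{q\ne r}\operatorname{Cov}(T_q,T'_r)^2\le Cp\theta^2.$$

*Proof.* Call a family $(Z_q)$ *negligible* if $\sum_q\mathbb EZ_q^2\le Cp\theta^2$. By Hölder's inequality, a family with $\sum_q\mathbb EZ_q^4\le Cp\theta^4$ remains negligible after multiplication by variables with bounded fourth moments. This applies to the row and column maxima of any matrix with $[\![M]\!]\le C\theta$.

Lemma S2 and (S.3)–(S.4) give

$$\sum_q\mathbb E\|\nabla^2V_q(t)\|_{S_4}^4\le Cp\theta^4.\tag{S.7}$$

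*Part (a).* Let $v$ be a deterministic unit direction. Since the kernel of $\partial T_q$ is centred,

$$|\mathbb E\nabla_vT_q|\le\int\{\operatorname{Var}\nabla_vV_q(t)\}^{1/2}d\nu\le\int\{\mathbb E\|\nabla^2V_q(t)\|^2\}^{1/2}d\nu.$$

Now use (S.7).

*Part (b), Step 1: concentration of the covariance kernels.* Let $U_q(t_0)$ be the vector in (S.5) for $Z=V_q(t_0)$, treating the two coordinates separately. By Jensen's inequality, (S.7) also holds with $\nabla U_q$ in place of $\nabla^2V_q$. Put

$$w_{qr}(t_0,t)=\langle U_q(t_0),\nabla V_r(t)\rangle.$$

The matrix $w$ has bounded operator norm and mean $\operatorname{Cov}\{V(t_0),V(t)\}$. Its derivative is

$$\nabla w_{qr}=(\nabla U_q)\nabla V_r+(\nabla^2V_r)U_q.$$

For the first term, $\sum_r\|(\nabla U_q)\nabla V_r\|^4\le C\|\nabla U_q\|_{S_4}^4$. The second has norm at most $\int(\sum_m\tilde{\mathcal G}_{rm}^2w_{qm}^2)^{1/2}d\nu$, and

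$$\sum_{q,r}\Big(\sum_m\tilde{\mathcal G}_{rm}^2w_{qm}^2\Big)^2\le\|w^{[2]}\|^2\,\|\tilde{\mathcal G}^{[2]}\|_F^2\le C\sum_{r,m}\tilde{\mathcal G}_{rm}^4.$$

Poincaré and Lemma S2 therefore give

$$[\![w-\mathbb Ew]\!]+[\![w^\circ]\!]\le C\theta.\tag{S.8}$$

*Step 2: the kernel against a linear combination.* For each $q$, choose a deterministic unit vector $z=z^{(q)}$ with $z_q=0$, and put $Y_q=\sum_rz_rT'_r$. By duality it suffices to show that $\mathbb E(T_qY_q)$ is negligible for every such choice.

The variable $\bar M_q=(\sum_rz_r^2M_r^2)^{1/2}$ has bounded moments by Jensen's inequality. Also $\|\nabla Y_q\|\le C\bar M_q$, so $\mathbb EY_q^4\le C$. Define

$$\beta_m(u)=\sum_rz_r\,\partial T'_r[\tilde{\mathcal G}_{rm}(\cdot,u)],\qquad Q_m=z_m\partial^2T'_m+\int_0^L\beta_m(u)\,\partial^2\sigma_m(u)\,du,$$

suppressing their dependence on $q$. Then $|\beta(u)|_2\le C\bar M_q$, and (S.3) gives

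$$\nabla^2Y_q=\sum_mQ_m[\nabla V_m,\nabla V_m],\qquad\nabla\beta_q(u)=\sum_mQ_m[\tilde{\mathcal G}_{mq}(\cdot,u),\nabla V_m].$$

We claim that $\int|\beta_q(u)|\,du$ is negligible. By (S.4),

$$\|\nabla\beta_q(u)\|\le\bar M_q\int\max_m|\tilde{\mathcal G}_{mq}|\,d\nu,$$

so the fluctuation of $\beta_q$ is negligible. For its mean, note that shifting $\hat W$ by $\mathcal Je$ changes $\xi$ by $\tilde{\mathcal G}e$ to first order. This shift has Cameron–Martin norm at most $C\|e\|_{L^2}$. Hence, by part (a),

$$\sum_q\int\{\mathbb E\beta_q(u)\}^2du\le\sum_{r,q}\int\big\{\mathbb E\,\partial T'_r[\tilde{\mathcal G}_{rq}(\cdot,u)]\big\}^2du\le C\sum_r\|\mathbb E\nabla T'_r\|^2\le Cp\theta^2.$$

This proves the claim.

Now put $\Gamma_q(t_0)=\langle U_q(t_0),\nabla Y_q\rangle$. Since $z_q=0$ and $|w_{qq}|\le C$, (S.4) yields

$$\|\nabla\Gamma_q\|\le C\bar M_q\|\nabla U_q\|+\bar M_q\int\max_{m\ne q}|w_{qm}|\,d\nu+C\int|\beta_q(u)|\,du.$$

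Each term is negligible. By Poincaré, so is $\Gamma_q(t_0)-\mathbb E\Gamma_q(t_0)$.

*Step 3: interpolation.* Let $V_q^G$ be an independent centred Gaussian process with the covariance of $V_q$. For $0\le\alpha\le\pi/2$, set

$$V_q^\alpha=\mathbb EV_q+\cos\alpha\,(V_q-\mathbb EV_q)+\sin\alpha\,V_q^G.$$

Its second coordinate is still a Brownian motion, so the envelopes keep bounded moments. Applying (S.5) to $V_q$ and Gaussian integration by parts to $V_q^G$ gives

$$\frac d{d\alpha}\mathbb E\{F(V_q^\alpha)Y\}=-\sin\alpha\Big(\mathbb E\,\partial F(V_q^\alpha)[\langle U_q,\nabla Y\rangle]+\cos\alpha\,\mathbb E\big\{Y\,\partial^2F(V_q^\alpha)[w_{qq}-\mathbb Ew_{qq}]\big\}\Big).\tag{S.9}$$

In the last term, the kernel of $\partial^2F$ is integrated against the two-time function shown. By (S.8), that term is negligible in both applications below.

First take $Y=1$ and $F=\partial T_q(\cdot)[\mathbb E\Gamma_q]$. The direction $\mathbb E\Gamma_q$ is deterministic and bounded, and $\mathbb EF(V_q^0)=0$. Thus $\mathbb E\,\partial T_q(V_q^\alpha)[\mathbb E\Gamma_q]$ is negligible for every $\alpha$. By Step 2, so is $\mathbb E\,\partial T_q(V_q^\alpha)[\Gamma_q]$.

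Next take $Y=Y_q$ and $F=T_q$. The right side of (S.9) is now negligible. The expectation on the left vanishes at $\alpha=\pi/2$, by independence and $\mathbb EY_q=0$. At $\alpha=0$ it equals $\mathbb E(T_qY_q)$. Integrating over $\alpha$ proves (b). ∎

## S5 Proof of Theorem 3.1

*The susceptibility.* Consider a shift $\mathcal Ie$ of $\hat W_q$ alone. The mean response of $X_q$ is $\{I+\mathbb E(\mathcal G_{qq}A_q)\}\mathcal Ie$. That of $\pi_q$ is $\Lambda_q\mathcal Ie$ for a bounded kernel $\Lambda_q$. This kernel is Volterra by (S.2), because future noise is independent of past spikes. Put

$$\chi_q^\flat=\Lambda_q\{I+\mathbb E(\mathcal G_{qq}A_q)\}^{-1},\qquad\chi_q(t,u)=\int_u^t\chi_q^\flat(t,t')\,dt'.$$

Then $\int\chi_q\,dX_q=\chi_q^\flat X_q$, and (S.2) shows that $\chi_q$ satisfies Definition 2.1. It is bounded. It is unique because that definition is a Volterra equation of the second kind.

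*The linear part.* For fixed $t$, the family $\zeta_q=\pi_q(t)-(\chi_q^\flat X_q)(t)$ is moderate. Decompose it as

$$\zeta_q-\mathbb E\zeta_q=\epsilon_q+\Pi_q+T_q.$$

Here $\epsilon_q=\phi_q[\xi_q-\mathbb E\xi_q]$, where $\phi_q$ is the mean derivative in the first coordinate. The term $\Pi_q$ is the corresponding linear function of $\hat B_q$, and $T_q$ is the remainder.

By construction, $\zeta_q$ has zero mean response to a shift $\mathcal Ie$ of $\hat W_q$. That shift changes $\xi_q$ by $(I+\tilde{\mathcal G}_{qq}\tilde A_q)\mathcal Ie$ and leaves $\Pi_q$ fixed. Consequently,

$$\sup_{\|e\|_{L^2}\le1}|\phi_q[\mathcal Ie]|\le C\|\mathbb E\nabla T_q\|+\int\mathbb E|\tilde{\mathcal G}_{qq}|\,d\nu.$$

The right side is negligible by Lemmas S2 and S3(a). As $\nabla\xi_q$ is bounded into $H^1$, Poincaré gives

$$\sum_q\operatorname{Var}\epsilon_q\le Cp\theta^2.\tag{S.10}$$

*Cross-covariances.* Use primes for the same objects at time $u$, and expand $\operatorname{Cov}(\zeta_q,\zeta'_r)$ for $q\ne r$. We bound the sum of squares of each type of term.

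- Terms containing $\epsilon$ or $\epsilon'$ are controlled by (S.6) and (S.10).
- The terms $\operatorname{Cov}(\Pi_q,\Pi'_r)$ vanish.
- The $\Pi'_r$ are orthogonal linear functions of $\Xi$ with bounded variance. Hence $\sum_r\operatorname{Cov}(T_q,\Pi'_r)^2\le C\|\mathbb E\nabla T_q\|^2$, and Lemma S3(a) applies. The transposed terms are treated alike.
- The terms $\operatorname{Cov}(T_q,T'_r)$ are controlled by Lemma S3(b).

Therefore $\sum_{q\ne r}\operatorname{Cov}(\zeta_q,\zeta'_r)^2\le Cp\theta^2$.

Finally,

$$d\eta_q=\{dN_q-\chi_q^\flat X_q\,dt\}+\Big\{\int\chi_q\,dW_q\Big\}dt.$$

For $q\ne r$, the first brackets have cross-covariance density $\operatorname{Cov}(\zeta_q,\zeta'_r)$, by Lemma S1(i). The second brackets are independent. By (S.2), a mixed term equals $\mathbb E\nabla_{(\mathcal Ie_r,0)}(\epsilon_q+T_q)$, where $e_r$ is $\chi_r(u,\cdot)$ placed in coordinate $r$. The $e_r$ are bounded and orthogonal. So the squares of the mixed terms sum to at most

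$$C\sum_q\big(\operatorname{Var}\epsilon_q+\|\mathbb E\nabla T_q\|^2\big)\le Cp\theta^2.\qquad∎$$

## S6 Proofs of Theorem 3.2 and Proposition 3.3

*Proof of Theorem 3.2.* By conditional independence,

$$\langle\phi,\mathbf C\phi\rangle=\sum_q\mathbb E\operatorname{Var}\Big(\int\phi_q\,dN_q\,\Big|\,X,O\Big)+\operatorname{Var}\sum_q\int\phi_q\pi_q.$$

The first term is at most $C\|\phi\|^2$, since spike counts and intensities are bounded. So is the second, by (S.4) and Poincaré.

For the lower bound, $\|O_q\|_\infty\le C$ with probability at least $1/2$. On that event, the conditional law of $N_q$ gives mass at least $c$ to the empty configuration and density at least $c$ to one-spike configurations. The conditional variance is then at least

$$c\min_a\Big\{a^2+\int(\phi_q-a)^2\Big\}\ge c\|\phi_q\|^2.$$

Both $I-KJ$ and its inverse are bounded, since $KJ$ is a bounded Volterra kernel. Thus $\mathbf C_\eta=(I-KJ)\mathbf C(I-KJ)^*$ has spectrum in $[c,C]$, and so does its block diagonal $D$.

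Theorem 3.1 gives $\|\mathbf C_\eta-D\|_{HS}^2\le Cp\theta^2$. The same bound holds for $\mathbf C_\eta^{-1}-D^{-1}=\mathbf C_\eta^{-1}(D-\mathbf C_\eta)D^{-1}$. Conjugating proves the two operator bounds. Formula (2) is the $(q,r)$ block of the second, and Bessel's inequality gives the sum over frequencies. ∎

*Proof of Proposition 3.3.* The covariance of the stacked coefficients is $\mathbf S_F=P_F\mathbf CP_F/2\pi$, acting on the range of $P_F$. Its spectrum lies in $[c,C]$. The coefficients are bounded, so $\mathbb E\|\hat{\mathbf S}-\mathbf S_F\|_F^2\le Cp^2F^2/m$. The resolvent identity gives

$$\|(\hat{\mathbf S}+\lambda I)^{-1}-(\mathbf S_F+\lambda I)^{-1}\|_F\le C\lambda^{-1}\|\hat{\mathbf S}-\mathbf S_F\|_F,\qquad\|(\mathbf S_F+\lambda I)^{-1}-\mathbf S_F^{-1}\|\le C\lambda.$$

For $y=\mathbf C^{-1}e_{q,\omega}$, we also have

$$(P_F\mathbf CP_F)^{-1}e_{q,\omega}-P_Fy=(P_F\mathbf CP_F)^{-1}P_F\mathbf C(I-P_F)y.$$

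Together these show that

$$p^{-1}\mathbb E\|\hat{\boldsymbol\Theta}(\omega)-\boldsymbol\Theta(\omega)\|_F^2\le C\{\tau_F^2+\lambda^2+pF^2/(\lambda^2m)\}.$$

By (2), each error forces $|\hat\Theta_{qr}-\Theta_{qr}+E_{qr}|>\tau d^{-1/2}$. Summing squares completes the proof. ∎

## S7 Proofs of Propositions 4.1 and 4.2

*Proof of Proposition 4.1.* Use the coordinates $(X,\hat B)$. In the series $\mathcal G=\sum_{n\ge1}(J\mathcal IA)^{n-1}J\mathcal I$, the $n$th term is a time integral of words of length $n$, with total weight at most $C^n/n!$. This bounds $\|G(t,u)\|_*$.

Off the diagonal, the covariances in Definition 2.2 equal those of the conditional means, which are tame. Apply (S.5). Each gradient is a bounded diagonal term plus $\mathcal G$ multiplied on both sides by bounded diagonal factors. The inner product inserts one of $I$, $J/\gamma$ or $J^\top/\gamma$. Multiplying the two series again gives words of length $n$ with total weight at most $C^n/n!$. Words of length zero are diagonal and do not contribute. Minkowski's inequality finishes the proof. ∎

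*Proof of Proposition 4.2.* Here constants may depend on $g$ and on the fixed word length $n$. We use two published inequalities.

- A matrix with independent centred entries bounded by $\varepsilon$, whose row and column variance sums are at most $g^2$, has norm exceeding $Cg+t$ with probability at most $2p\,e^{-ct^2/\varepsilon^2}$ (Bandeira and van Handel, 2016).
- A convex 1-Lipschitz function of independent vectors of norm $O(\varepsilon)$ deviates from its mean by more than $t$ with probability at most $Ce^{-ct^2/\varepsilon^2}$ (Talagrand, 1995).

Apply the first to the two triangular parts of $J^0$. For a fixed large $R$, the probability that $\|J^0\|>R$ decays faster than any power of $p$. This gives A2, after enlarging $R$.

Adding $J^1$ changes a word by $O(1)$ in operator norm and $o(\sqrt p)$ in Frobenius norm, hence by $o(1)$ in $\|\cdot\|_*$. We may therefore take $J=J^0$.

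*Reduction to matchings.* Fix $a>0$. When $\|J\|\le R$, a word $M$ has at most $R^{2n}/a^2$ entries of modulus above $a$ in each row and column. By König's edge-colouring theorem, these entries split into at most that many partial matchings. Thus

$$\|M\|_*^4\le Ca^2+Ca^{-2}\max_Pp^{-1}\operatorname{tr}(P^\top M),$$

where $P$ ranges over signed partial permutation matrices with zero diagonal. The trace is multilinear in the diagonal factors of $M$, so we may restrict their entries to $\pm1$. This leaves at most $e^{Cp\log p}$ functions $f(J)=p^{-1}\operatorname{tr}(P^\top M)$.

*The mean.* For $q\ne r$, expand $\mathbb EM_{qr}$ over walks from $q$ to $r$. A walk contributes only if each unordered pair it uses is used at least twice. Since its endpoints differ, some pair is used an odd number of times, hence at least three times. For each of the boundedly many shapes of walk, sum over the vertices along a spanning tree rooted at $q$. Each tree edge costs at most $g^2$, and at least one factor $\varepsilon$ remains. Hence $|\mathbb Ef|\le C\varepsilon$.

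*Concentration.* On the convex set $\{\|J\|\le R\}$, the function $f$ has gradient at most $Cp^{-1/2}$ and Hessian at most $C/p$ for the Frobenius norm. On that set it is therefore the difference of the convex $Cp^{-1/2}$-Lipschitz functions $f+C\|J\|_F^2/p$ and $C\|J\|_F^2/p$.

Extend both to convex Lipschitz functions on all matrices. This changes the mean of their difference by $o(1)$, because all the functions involved are polynomially bounded in $p$ on the support of $J$. By Talagrand's inequality, a deviation of fixed size $t$ has probability at most $Ce^{-ct^2p/\varepsilon^2}$.

Since $\varepsilon^2\log p\to0$, a union bound shows that the maximum over all the functions $f$ tends to zero in probability. Letting $a\downarrow0$ gives $\iota_n(J)\to0$ in probability, and Proposition 4.1 applies. ∎
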